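# Global Solutions of Iterative Minimax Games with Coupled Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax games with coupled linear constraints are NP-hard even when the objective is convex-concave, and existing first-order methods aim at stationary points of games with two moves. We determine the cost of solving such games globally, for any fixed number $T$ of alternating moves. We propose a recursive branching subgradient (RBS) algorithm whose oracle complexity does not depend on the dimension. With $p\ge2$ coupled constraints, it finds an $\varepsilon$-global solution within $p^{\mathcal O(\varepsilon^{-2\lfloor T/2\rfloor})}$ calls, and so gives an additive polynomial-time approximation scheme for every $T$. A refined form of this bound is optimal among randomized algorithms, up to a constant factor in the exponent, for all $p\ge 16T$. In particular, with a fixed number of constraints, three moves can be solved at a cost polynomial in $1/\varepsilon$, whereas four moves require an exponential cost. Under Gap-ETH, the exponent $\varepsilon^{-2\lfloor T/2\rfloor}$ is also optimal for explicitly given bilinear games.

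## 1. Introduction

Many models in machine learning, signal processing and operations research take the form
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{1}
$$
with convex compact sets $\mathcal X$ and $\mathcal Y$. If $f$ is convex-concave and Lipschitz continuous, then $\mathcal O(\varepsilon^{-2})$ subgradient evaluations solve (1) globally in any dimension [17]. By the minimax theorem, the value stays the same if the players take turns to reveal blocks of their variables.

Both facts fail when the players share resources. In the problem
$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ Ax+By\le c} f(x,y), \tag{2}
$$
the order of play matters, and global optimization is NP-hard even for strongly convex-strongly concave $f$ [23]. Zhang, Xu and Dai [24] motivate the equality-constrained form of (2) as the two-level case of a hierarchy in which each decision restricts the later ones. They bound the complexity of finding a stationary point in that case.

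In this paper, we consider the whole hierarchy,
$$
\min_{z_1\in\mathcal Z_1}\ \max_{z_2\in\mathcal Z_2(z_1)}\ \min_{z_3\in\mathcal Z_3(z_1,z_2)}\cdots\ f(z_1,\dots,z_T), \tag{P}
$$
where $T\ge2$ and
$$
\mathcal Z_t(z_1,\dots,z_{t-1})=\{z_t\in\mathcal Z_t:\ \langle a_i,(z_1,\dots,z_t)\rangle\le c_i\ \text{ for all } i\in\mathcal K_t\}.
$$
The sets $\mathcal Z_t\subset\mathbb R^{n_t}$ are nonempty, convex and compact. The index sets $\mathcal K_2,\dots,\mathcal K_T$ partition $\{1,\dots,p\}$, and $\mathcal K_1=\emptyset$. An equality counts as two inequalities. The function $f$ may be nonsmooth. It is convex in the minimizer's moves $x=(z_1,z_3,\dots)$ and concave in the maximizer's moves $y=(z_2,z_4,\dots)$.

NP-hardness does not say whether (P) can be solved globally to a prescribed accuracy, or how much each further move costs. To our knowledge, no global guarantee polynomial in both the dimension and the number of constraints has been given for (P), even when $T=2$. We answer both questions.

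### 1.1 Motivated Applications

**Multi-level programming.** A hierarchy of agents with alternately opposed linear objectives is an instance of (P). The case $T=2$ is Falk's linear max-min problem [8].

**Defense of a flow network.** In the attack model of [23, 24], an adversary injects a flow $z_2$. A user then routes a flow $z_3$ at cost $\sum_e q_e([z_2]_e+[z_3]_e)[z_3]_e$, with $q_e>0$. If the user may first buy capacity $z_1$, the coupled constraints are $z_2+z_3\le c+z_1$. This defender-attacker-defender game [5] has $T=3$, and each further round of attack and repair adds two moves.

**Multistage robust optimization.** In adjustable robust optimization [4], decisions alternate with adversarial disturbances, and linear balance constraints link the stages. Problem (P) also lets the uncertainty sets depend on earlier decisions.

### 1.2 Contributions

Let $r=\lfloor T/2\rfloor$ and
$$
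H(p,\varepsilon)=\begin{cases}p\,\log\!\big(1+1/(p\varepsilon^2)\big),& p\le\varepsilon^{-2},\\[2pt] \varepsilon^{-2}\log(1+p\varepsilon^2),& p\ge\varepsilon^{-2}.\end{cases}
$$
Our main result (Theorems 1 and 4) is the following. For fixed $T$, small $\varepsilon$ and all $p\ge16T$, the dimension-free first-order complexity of solving (P) globally is
$$
\exp\Big(\Theta\big(\varepsilon^{-2(r-1)}H(p,\varepsilon)\big)\Big). \tag{3}
$$

| Number of moves | $16T\le p\le\varepsilon^{-1}$ | $p\ge\varepsilon^{-3}$ |
|---|---|---|
| $2$ or $3$ | $(1/\varepsilon)^{\Theta(p)}$ | $p^{\Theta(\varepsilon^{-2})}$ |
| $4$ or $5$ | $(1/\varepsilon)^{\Theta(p\varepsilon^{-2})}$ | $p^{\Theta(\varepsilon^{-4})}$ |
| $2r$ or $2r+1$ | $(1/\varepsilon)^{\Theta(p\varepsilon^{-2(r-1)})}$ | $p^{\Theta(\varepsilon^{-2r})}$ |

The upper bound is deterministic. If each constraint may be violated by $\varepsilon$, it needs no constraint qualification. Under a uniform Slater condition, it approximates the value of the exact game and yields a nearly optimal first move. The lower bound holds for randomized algorithms, even with a smooth objective and a constant Slater margin.

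We prove three further results.

- For explicit bilinear instances, reading the data does not improve the order $\varepsilon^{-2r}$ of the exponent unless Gap-ETH fails (Theorem 5).
- For separable objectives, including linear ones, $\exp(\mathcal O(H(p,\varepsilon)))$ calls suffice for every fixed $T$ (Theorem 2).
- For objectives that are only weakly convex in the first move, we obtain proximal stationarity of the true value function (Theorem 3).

All errors are additive, in the normalization of Assumption 1. The constants in the exponents are large, and we make no claim of practical efficiency.

### 1.3 Related Works

For two moves, Tsaknakis et al. [23] developed a duality theory and a multiplier gradient method. Zhang et al. [24] find $\varepsilon$-stationary points in $\mathcal O(\varepsilon^{-2})$ iterations for nonconvex-strongly concave objectives and in $\mathcal O(\varepsilon^{-4})$ iterations for nonconvex-concave ones. Nonlinear coupled constraints are treated in [13, 25]. These results concern KKT points of a Lagrangian reformulation, which can be spurious [10]. Without coupled constraints, the optimal deterministic rates for stationarity are now known [18].

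For global solutions, Goktas and Greenwald [9] obtain polynomial rates by assuming that the value function is convex. Maheshwari et al. [14] give a tree search for convex-nonconcave problems, with a rate governed by a near-optimality dimension. For $T=2$, fixed $p$ and bounded multipliers, one can also search a grid of multipliers in the dual problem of [23]. Solving general multi-level linear programs exactly is hard for successive levels of the polynomial hierarchy [11, 22].

Several of our tools are classical:

- The net in Lemma 2 is the perceptron cover of T. Zhang [26], and $H$ is the entropy function found in Schütt's estimates [21].
- Enumerating such nets gives approximation schemes for bimatrix games and bilinear programs [1, 3].
- Guessing the steps of a short iterative process is used in core-set clustering [2].
- We use Polyak's switching subgradient step [20], the regret bound of [27], and averaged subgradients as certificates, in the spirit of [16].
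- In the lower bounds, hiding a narrow cone is a standard oracle argument [17]. Letting the opponent select the part to be checked is the usual device of alternating computation [6].

The new ingredients are a recursive certificate whose size grows only at every second move, and a game showing that this growth is necessary.

### 1.4 Organization

Section 2 presents the algorithm and its complexity. Section 3 establishes the lower bounds, and Section 4 concludes. The longer proofs are in the Appendix.

### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$. Let $n=\sum_tn_t$. For $g\in\mathbb R^n$, $g_t$ is its $t$th block. A *history of length $t$* is any point $h\in\mathcal Z_1\times\dots\times\mathcal Z_t$, feasible or not. Histories and the vectors $a_i$ are padded with zeros and regarded as elements of $\mathbb R^n$. We set
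$$
R_i(h)=\langle a_i,h\rangle-c_i,\qquad \mathcal A_t=\{\pm a_i: i\in\mathcal K_s,\ s>t\},\qquad |d|_t=\max_{a\in\mathcal A_t}\langle a,d\rangle,
$$
with $|d|_t=0$ if $\mathcal A_t$ is empty. Thus $|\cdot|_t$ is a seminorm that measures the effect of $d$ on the constraints of later moves.

For $0<u\le w$, let $\Lambda(u,w)=\Lambda(w,u)=u\log(1+w/u)$. This function is increasing in each argument and positively homogeneous, and $H(p,\varepsilon)=\Lambda(p,\varepsilon^{-2})$. Throughout, $p\ge1$ and $0<\varepsilon\le1$, so $H(p,\varepsilon)\ge\log(1+\varepsilon^{-2})$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $T$ unless stated otherwise.

## 2. Multi-Move Minimax Problems with Coupled Linear Constraints

### 2.1 Value Functions and Global Solutions

**Assumption 1.** The set $\mathcal Z_1\times\dots\times\mathcal Z_T$ lies in the unit ball, and $\|a_i\|\le1$ for all $i$. On this set, $f$ is $1$-Lipschitz, convex in $x$ and concave in $y$. An oracle returns $f(z)$, a subgradient $\nabla_xf(z)$ and a supergradient $\nabla_yf(z)$. Both vectors have norm at most $1$.

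Other bounds reduce to these by scaling. For tolerances $\alpha,\beta\ge0$, define $V_T^{\alpha,\beta}=f$ and
$$
V^{\alpha,\beta}_{t-1}(h)=\begin{cases}\inf\{V^{\alpha,\beta}_t(h,z): z\in\mathcal Z_t,\ R_i(h,z)\le\alpha\ \ \forall i\in\mathcal K_t\},&t\text{ odd},\\[2pt] \sup\{V^{\alpha,\beta}_t(h,z): z\in\mathcal Z_t,\ R_i(h,z)\le\beta\ \ \forall i\in\mathcal K_t\},&t\text{ even},\end{cases}
$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Write $V_t=V_t^{0,0}$, $V_t^-=V_t^{\varepsilon,0}$ and $V_t^+=V_t^{0,\varepsilon}$. The value of (P) is $V_0$, and $V_t^-\le V_t\le V_t^+$.

**Definition 1.** A pair $(\hat v,\hat z_1)\in[-\infty,\infty]\times\mathcal Z_1$ is an *$\varepsilon$-global solution* of (P) if
$$
V_1^-(\hat z_1)\le\hat v+\varepsilon\qquad\text{and}\qquad V_0^+\ge\hat v-\varepsilon .
$$

In words, each player can secure $\hat v$ up to $\varepsilon$ against every feasible opponent, while violating its own constraints by at most $\varepsilon$. The next condition converts this into a guarantee for the exact game.

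**Assumption 2.** There is $\kappa\ge0$ with the following property. For every $t\ge 2$ and every history $(h,z)$ of length $t$, some $z'\in\mathcal Z_t(h)$ satisfies $\|z-z'\|\le\kappa\max\{0,\max_{i\in\mathcal K_t}R_i(h,z)\}$.

We say that (P) has *Slater margin* $\rho>0$ if every history $h$ of length $t-1$ admits $\bar z\in\mathcal Z_t$ with $R_i(h,\bar z)\le-\rho$ for all $i\in\mathcal K_t$. Moving $z$ towards $\bar z$ then gives Assumption 2 with $\kappa=2/\rho$.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, and let $C=(1+\kappa)^T$. Every $\varepsilon$-global solution satisfies $|\hat v-V_0|\le2C\varepsilon$ and $V_1(\hat z_1)\le V_0+4C\varepsilon$.*

*Proof.* All values are finite by Assumption 2. We show by backward induction that, for all tolerances in $[0,\varepsilon]$,
$$
|V_t^{\alpha,\beta}(h)-V_t^{\alpha',\beta'}(h')|\le(1+\kappa)^{T-t}(\|h-h'\|+\varepsilon).
$$
For $t=T$ this is Lipschitz continuity. Let $h,h'$ have length $t-1$, and put $e=\|h-h'\|+\varepsilon$. A move $z$ that is admissible at $h$ violates the constraints at $h'$ by at most $e$. So there is $z'\in\mathcal Z_t(h')$ with $\|(h,z)-(h',z')\|+\varepsilon\le(1+\kappa)e$. The same holds with $h$ and $h'$ exchanged, which proves the induction step.

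It follows that $\hat v-\varepsilon-C\varepsilon\le V_0\le V_1(\hat z_1)\le\hat v+\varepsilon+C\varepsilon$. ∎

### 2.2 A Recursive Branching Subgradient Algorithm

Fix points $z_t^0\in\mathcal Z_t$, and set
$$
\gamma=\frac{\varepsilon}{6T},\qquad \mu_t=3\gamma t,\qquad M=\Big\lceil\frac4{\gamma^2}\Big\rceil,\qquad N=\binom{2p+M}{M}.
$$
Note that $\mu_0=0$ and $\mu_T=\varepsilon/2$. Let $\mathcal N$ be the set of sums of at most $M$ vectors $\pm\gamma a_i$, with repetitions allowed. It has at most $N$ elements. Put $\mathcal N_t=\mathcal N$ for $t<T$ and $\mathcal N_T=\{0\}$.

**Lemma 2.** *If $\|w\|\le1$ and $0\le t\le T$, then $|w-q|_t\le\gamma$ for some $q\in\mathcal N_t$.*

*Proof.* The case $t=T$ is trivial. Otherwise start from $q=0$. While some $a\in\mathcal A_t$ has $\langle a,w-q\rangle>\gamma$, replace $q$ by $q+\gamma a$. Each step lowers $\|w-q\|^2$ by more than $\gamma^2$, so there are at most $\gamma^{-2}\le M$ steps. ∎

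The algorithm decides which player can attain a threshold $v$. The player to move searches for a good move by projected subgradient steps. When a trial move loses, the recursive call returns a list of directions, and the search branches over all of them. The net point $q$ is a guess of the effect that a good move has on later constraints.

> **Algorithm 1: RBS$(h)$ for a threshold $v$**
>
> **Step 1.** If $h$ has length $T$, query the oracle at $h$. If $f(h)\ge v$, return the maximizer and the list $\{(\nabla_xf(h),0)\}$. Otherwise return the minimizer and the list $\{(0,-\nabla_yf(h))\}$. These vectors are written in the coordinates $(x,y)$.
>
> **Step 2.** Let $h$ have length $t-1<T$. Let $P$ be the player who makes move $t$, and $Q$ the opponent. For each $q\in\mathcal N_t$, create a tree whose root has label $z_t^0$ and depth $0$.
>
> **Step 3.** Take an unprocessed node of depth less than $M$, with label $z$, in the tree of some $q$. Put $w=(h,z)$ and apply the first rule that fits.
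>
> - (i) If $R_i(w)>\varepsilon/2$ for some $i\in\mathcal K_t$, set $\mathcal D=\{a_i\}$ for one such $i$.
> - (ii) If $\langle a,w-q\rangle>\mu_t-\gamma$ for some $a\in\mathcal A_t$, set $\mathcal D=\{a\}$ for one such $a$.
> - (iii) Compute $(P',\mathcal G')=\mathrm{RBS}(w)$. If $P'=P$, store the move $z$ and return $(P,\mathcal G')$. Otherwise set $\mathcal D=\mathcal G'$.
>
> **Step 4.** For each $g\in\mathcal D$, add a child with label $\mathcal P_{\mathcal Z_t}(z-\gamma g_t)$ and mark its edge with $g$. If an unprocessed node of depth less than $M$ remains, go to Step 3.
>
> **Step 5.** For every path from a root to depth $M$, average its $M$ edge marks. Return $Q$ and the list of these averages.

Every returned list is nonempty and lies in the unit ball.

### 2.3 Convex-Concave Setting

Let $h$ have length $t$. We say that the minimizer *wins from* $h$ if $V_t^-(h)\le v+\varepsilon/2$, and that the maximizer *wins from* $h$ if $V_t^+(h)\ge v-\varepsilon/2$. Both may hold. The output of the algorithm describes a region of histories from which the returned player wins.

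**Definition 2.** A pair $(P,\mathcal G)$ is a *certificate* at a history $h$ of length $t$ if $P$ wins from every history $h'$ of length $t$ such that

- (a) $h'$ and $h$ agree in all moves of $P$;
- (b) $\langle g,h-h'\rangle\le\mu_t$ for all $g\in\mathcal G$;
- (c) $|h-h'|_t\le\mu_t$.

In particular, $P$ wins from $h$ itself.

**Lemma 3.** *Suppose that Assumption 1 holds. Then RBS$(h)$ returns a certificate at $h$.*

Next, we bound the size of the search. A list grows only at moves of the losing player, because the winner keeps the move already found. This is why the exponent grows once every two moves.

**Lemma 4.** *Started at the empty history, Algorithm 1 makes at most $M^TN^{8M^{r-1}}$ oracle calls and at most $TM^TN^{8M^{r-1}}$ projections.*

**Theorem 1.** *Suppose that Assumption 1 holds. Algorithm 1, with bisection on $v$, finds an $\varepsilon$-global solution of (P) within*
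$$
\exp\big(\mathcal O(\varepsilon^{-2(r-1)}H(p,\varepsilon))\big)
$$
*oracle calls and projections onto the sets $\mathcal Z_t$. The number of other arithmetic operations is at most $\mathcal O(np)$ times this bound.*

**Remark 1.** Suppose that $f$ is quadratic, the $\mathcal Z_t$ are polytopes, and all data are rational. Each projection is then computable in polynomial time [12]. It equals the projection onto the affine hull of a face, which is an affine map of polynomial bit size. Each vector in the algorithm depends on only $\mathcal O(M^T)$ earlier affine operations, so bit lengths stay polynomial in the input size $S$ and in $1/\varepsilon$. For fixed $T$ and $\varepsilon$, the running time is therefore $S^{\mathcal O(\varepsilon^{-2r})}$.

### 2.4 Separable Setting

The growth of the exponent in (3) requires the moves to interact through the objective as well as through the constraints.

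**Theorem 2.** *Suppose that Assumption 1 holds and $f(z)=\sum_tf_t(z_t)$. Then an $\varepsilon$-global solution can be found within $\exp(\mathcal O(H(p,\varepsilon)))$ oracle calls and projections, and $\mathcal O(np)$ times as many arithmetic operations.*

### 2.5 Nonconvex-Concave Setting

Smooth objectives that are nonconvex in the first move, as in [24], are weakly convex in that move. The global method can then be applied to proximal subproblems.

**Theorem 3.** *Suppose that $f$ is differentiable and that Assumptions 1 and 2 hold, except that only $f+\frac L2\|z_1\|^2$ is required to be convex in $x$ and the oracle returns gradients. Then one can find $\hat z_1\in\mathcal Z_1$ with*
$$
V_1(\hat z_1)\le V_1(z_1)+\tfrac L2\|z_1-\hat z_1\|^2+\varepsilon\qquad\text{for all } z_1\in\mathcal Z_1
$$
*within the bound of Theorem 1, with constants depending on $T$, $\kappa$ and $L$.*

## 3. Lower Complexity Bounds

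We construct a game with $2r$ moves that tests whether the first move is a vertex of a cube. The cube has dimension $\Omega(\varepsilon^{-2(r-1)}H(p,\varepsilon))$, and the test has a margin of order $\varepsilon$. Both lower bounds follow from this game. For odd $T$, we append a move with $\mathcal Z_T=\{0\}$.

### 3.1 A Game That Recognizes Sign Vectors

Let $\|\xi\|_{\rm av}$ be the average absolute value of the coordinates of $\xi$.

For an integer $b\ge2$, consider the rational unit vectors $\big(\frac{1-s^2}{1+s^2},\frac{2s}{1+s^2}\big)$ with $s=-1+2j/b$, $j=1,\dots,b$. We call them the *circle code of size $b$*. Two distinct ones have inner product
$$
1-\frac{2(s-s')^2}{(1+s^2)(1+s'^2)}\le1-\frac2{b^2}.
$$
Set $k=b^4$ and $\delta=1/(4b^2)$. Concatenating four such vectors and dividing by $2$ gives unit vectors $e_1,\dots,e_k\in\mathbb R^8$ with
$$
\langle e_\tau,e_{\tau'}\rangle\le1-2\delta\qquad(\tau\ne\tau'). \tag{4}
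$$
Let $\mathcal U$ be their convex hull.

We also take positive integers $G,\lambda,D$, a number $\theta>0$, and unit vectors $d_\sigma\in\mathbb R^D$ indexed by $\sigma\in\{\pm1\}^\lambda$, such that
$$
\|d_\sigma\|_1\le2,\qquad\langle d_\sigma,d_{\sigma'}\rangle\le1-\theta\quad(\sigma\ne\sigma'),\qquad \omega:=\frac{2\delta}{\theta}\le\frac1{\sqrt G}. \tag{5}
$$
Lemma 7 below supplies them. Let $\nu_j=k^{r-j}G\lambda$. For $j<r$, a vector $\xi_j\in\mathbb R^{\nu_j}$ consists of $k$ blocks $\xi_{j,\tau}\in\mathbb R^{\nu_{j+1}}$. A vector $\xi_r\in\mathbb R^{\nu_r}$ consists of $G$ blocks $\xi_{r,i}\in\mathbb R^\lambda$.

Let $\mathcal X\subseteq[-1,1]^{\nu_1}$ be a nonempty polytope. Let $\varphi$ be convex, with a $1$-Lipschitz gradient of norm at most $1$ on the unit ball. We first describe a game without coupled constraints.

1. At move $1$, the minimizer chooses $\xi_1\in\mathcal X$.
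2. For $j=1,\dots,r-1$, the maximizer chooses $\eta_j\in\mathcal U$ at move $2j$. The minimizer then chooses $u_j\in\mathcal U$ and $\xi_{j+1}\in[-1,1]^{\nu_{j+1}}$ at move $2j+1$.
3. Together with $\xi_r$, the minimizer chooses $\zeta=(\zeta_1,\dots,\zeta_G)$ with $(\xi_{r,i},\zeta_i)\in\operatorname{conv}\{(\sigma,d_\sigma):\sigma\in\{\pm1\}^\lambda\}$ for all $i$.

The payoff is
$$
F=\varphi\big(\xi_1/\sqrt{\nu_1}\big)+\sum_{j=1}^{r-1}\big[\psi(\eta_j)-\langle\eta_j,u_j\rangle+L_j\big]+\omega\big(1-\chi(\zeta)\big), \tag{6}
$$
where
$$
\psi(\eta)=\max_\tau\langle e_\tau,\eta\rangle,\qquad\chi(\zeta)=\frac1G\sum_{i=1}^G\max_\sigma\langle d_\sigma,\zeta_i\rangle,
$$
$$
L_j=\max_\tau\big\{\delta\|\xi_{j,\tau}-\xi_{j+1}\|_{\rm av}+\langle e_\tau,u_j\rangle-1\big\}.
$$
Through $\eta_j$ the maximizer names a block of $\xi_j$, and the minimizer must copy it into $\xi_{j+1}$. The last term checks that the final block is a sign vector. Let $W(z_1)$ be the value of this game after the first move $z_1$.

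**Lemma 5.** *Every first move satisfies*
$$
W(z_1)\ge\varphi(\xi_1/\sqrt{\nu_1})+\delta(1-\|\xi_1\|_{\rm av}).
$$
*For every sign vector $\xi_1\in\mathcal X$, some first move with this $\xi_1$ has $W(z_1)=\varphi(\xi_1/\sqrt{\nu_1})$.*

The terms $\psi(\eta_j)$ and $-\chi(\zeta)$ have the wrong curvature for (P). Each is Lipschitz in the maximum norm, so it can be produced by coupled constraints on the next move.

**Lemma 6.** *There is a constant $K$, depending only on $T$, such that game (6) can be written as an instance of (P) with the following properties.*

1. *The first moves are the same up to scaling, and $V_1=W/K$.*
2. *There are $16(r-1)+2GD$ coupled constraints. Assumption 1 holds, and the Slater margin is at least $1/K$.*
3. *The sets $\mathcal Z_t$ are polytopes. Neither they nor the constraints depend on $\varphi$.*
4. *The gradient of $f$ is $1$-Lipschitz. The function $f$ is the sum of $\varphi(\xi_1/\sqrt{\nu_1})/K$ and a function that is independent of $\varphi$, affine in $x$, and affine in $y$.*

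**Lemma 7.** *If $p\ge16T$, the parameters in (5) can be chosen so that $16(r-1)+2GD\le p$ and $G\lambda\ge\frac15\Lambda(\lfloor p/8\rfloor,k)$.*

### 3.2 Oracle Setting

**Theorem 4.** *For every $T\ge2$ there are $c,\varepsilon_0,\rho>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $p\ge16T$. Consider the instances of (P) that satisfy Assumption 1 and have at most $p$ coupled constraints, Slater margin $\rho$, and a $1$-Lipschitz gradient $\nabla f$. Suppose that a randomized algorithm performs one of the following tasks with probability at least $2/3$ on every such instance:*

- *finding an $\varepsilon$-global solution;*
- *estimating $V_0$ within $\varepsilon$;*
- *finding $z_1$ with $V_1(z_1)\le V_0+\varepsilon$.*

*Then its worst-case number of oracle calls is at least $\exp\big(c\,\varepsilon^{-2(r-1)}H(p,\varepsilon)\big)$. This holds even if it knows the sets and constraints and has unlimited computing power.*

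Theorems 1 and 4 together give (3).

**Remark 2.** The bound for $\varepsilon$-global solutions also holds when all coupled constraints are equalities, as in [24], with no Slater condition. Fix the slack variables in the proof of Lemma 6 at zero. The value is unchanged. By the Lipschitz bounds in that proof, a tolerance $\varepsilon$ changes each of the $r$ affected terms by $\mathcal O(\varepsilon)$. Hence $|V_0^\pm-V_0|=\mathcal O(\varepsilon)$, which replaces Lemma 1 in the proof of Theorem 4.

### 3.3 Explicit Bilinear Setting

We use the Gap Exponential Time Hypothesis [7, 15]. Its bounded-occurrence form, stated here, follows from the usual form by the reduction in [19].

**Assumption 3 (Gap-ETH).** There are constants $c_0,c_1>0$ and $B$ with the following property. Consider 3-CNF formulas with $m$ variables, each occurring in at most $B$ clauses. No algorithm with running time $\mathcal O(2^{c_0m})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $c_1m$ clauses.

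An *explicit bilinear instance* of (P) has rational data and an objective that is affine in $x$ and affine in $y$. Its sets $\mathcal Z_t$ are polytopes described by linear inequalities, possibly with auxiliary variables.

**Theorem 5.** *Suppose that Assumption 3 holds. For every $T\ge2$ there are $c,\varepsilon_0,\rho>0$ with the following property. For no fixed $\varepsilon\le\varepsilon_0$ can $V_0$ be estimated within $\varepsilon$ in time $C_\varepsilon S^{c\varepsilon^{-2r}}$, for any constant $C_\varepsilon$, on all explicit bilinear instances of bit size $S$ that satisfy Assumption 1 and have Slater margin $\rho$.*

By Remark 1 and Lemma 1, time $S^{\mathcal O(\varepsilon^{-2r})}$ suffices for the same task.

## 4. Conclusions

Convex-concave games with coupled linear constraints admit an additive polynomial-time approximation scheme for any fixed number of moves. Their dimension-free complexity is given by (3), so two more moves multiply its logarithm by a factor of order $\varepsilon^{-2}$. With a fixed number $p\ge16T$ of constraints, three moves is the largest number for which the cost is polynomial in $1/\varepsilon$.

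We have not determined the constants in the exponent, nor proved a matching lower bound for $p<16T$. Another open question is how the hierarchy changes for smooth strongly convex-strongly concave objectives.

## 5. Appendix

### 5.1 The Proofs of Lemmas and Theorems in Section 2

We use the standard regret bound. Let $z^0\in\mathcal Z_t$ and $z^{j+1}=\mathcal P_{\mathcal Z_t}(z^j-\gamma g_t^j)$ with $\|g^j\|\le1$. For $z'\in\mathcal Z_t$,
$$
\|z^{j+1}-z'\|^2\le\|z^j-z'\|^2-2\gamma\langle g^j_t,z^j-z'\rangle+\gamma^2 .
$$
Summing and using $\|z^0-z'\|\le2$ gives
$$
\frac1M\sum_{j=0}^{M-1}\langle g^j_t,z^j-z'\rangle\le\frac2{\gamma M}+\frac\gamma2\le\gamma. \tag{7}
$$

**The proof of Lemma 3.** We use backward induction on the length of $h$.

Let $h$ have length $T$, and let $h'$ satisfy (a) and (b). If $f(h)\ge v$, then $h'$ has the same $y$ as $h$, and convexity gives $f(h')\ge f(h)-\mu_T\ge v-\varepsilon/2$. If $f(h)<v$, then $h'$ has the same $x$, and concavity gives $f(h')\le v+\varepsilon/2$.

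Now let $h$ have length $t-1$, with $P$ and $Q$ as in Step 2. The definitions of $V^\pm$ give two facts for every history $h'$ of length $t-1$.

- (W1) If $P$ wins from some $(h',z)$ with $R_i(h',z)\le\varepsilon$ for all $i\in\mathcal K_t$, then $P$ wins from $h'$.
- (W2) If $Q$ wins from $(h',z')$ for every $z'\in\mathcal Z_t(h')$, then $Q$ wins from $h'$.

*Case 1: the call returns $(P,\mathcal G')$ in rule (iii), at $w=(h,z)$.* Let $h'$ satisfy (a)–(c) at $h$, and put $w'=(h',z)$. We have $w-w'=h-h'$, $\mu_{t-1}\le\mu_t$ and $|\cdot|_t\le|\cdot|_{t-1}$. So $w'$ satisfies (a)–(c) at $w$, and $P$ wins from $w'$ by induction. Rule (i) did not apply at $w$. Hence, for $i\in\mathcal K_t$,
$$
R_i(w')\le\varepsilon/2+|h-h'|_{t-1}\le\varepsilon .
$$
By (W1), $P$ wins from $h'$.

*Case 2: the call returns $(Q,\mathcal G)$ in Step 5.* Let $h'$ satisfy (a)–(c) at $h$, and suppose that $Q$ does not win from $h'$. By (W2), there is $z'\in\mathcal Z_t(h')$ such that $Q$ does not win from $w'=(h',z')$. By Lemma 2, choose $q\in\mathcal N_t$ with $|w'-q|_t\le\gamma$. We claim that every node $w=(h,z)$ of depth less than $M$ in the tree of $q$ has a direction $g\in\mathcal D$ with
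$$
\langle g,w-w'\rangle>\mu_t-2\gamma. \tag{8}
$$

- Under rule (i), $\langle a_i,w-w'\rangle=R_i(w)-R_i(w')>\varepsilon/2\ge\mu_t$.
- Under rule (ii), $\langle a,w-w'\rangle=\langle a,w-q\rangle-\langle a,w'-q\rangle>\mu_t-2\gamma$.
- Under rule (iii), $(Q,\mathcal D)$ is a certificate at $w$ by induction. The history $w'$ satisfies (a), since move $t$ belongs to $P$. It satisfies (c), since rule (ii) did not apply and thus $|w-w'|_t\le|w-q|_t+\gamma\le\mu_t$. As $Q$ does not win from $w'$, condition (b) fails for some $g\in\mathcal D$. This $g$ satisfies (8).

Following such directions from the root gives a path with labels $z^j$ and marks $g^j$. The average $\bar g$ of the marks belongs to $\mathcal G$. Averaging (8) and using (7), we obtain
$$
\mu_t-2\gamma<\langle\bar g,h-h'\rangle+\frac1M\sum_{j=0}^{M-1}\langle g_t^j,z^j-z'\rangle\le\langle\bar g,h-h'\rangle+\gamma .
$$
Thus $\langle\bar g,h-h'\rangle>\mu_{t-1}$, which contradicts (b). ∎

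**The proof of Lemma 4.** Set $\ell_T=\ell_{T+1}=\ell_{T+2}=1$, and $\ell_t=N\ell_{t+2}^M$ for $t<T$. Assign move $T+1$ to a player by parity. We claim that a call on a history of length $t-1$ returns

- at most $\ell_{t+1}$ vectors if it returns the player of move $t$;
- at most $\ell_t$ vectors otherwise.

This is clear for $t=T+1$. Let $t\le T$, and note that move $t+1$ belongs to $Q$. If the call returns $P$, its list comes from a subcall that returned $P$, and so has at most $\ell_{t+1}$ elements. Each set $\mathcal D$ is a singleton or comes from a subcall that returned $Q$, so it has at most $\ell_{t+2}$ elements. There are at most $N$ trees, and only one if $t=T$. The trees therefore have at most $\ell_t$ nodes in total at each depth, which proves the claim.

It follows that the call makes at most $M\ell_t$ subcalls and $M\ell_t$ projections of its own. In total there are at most $M^T\prod_{t=1}^T\ell_t$ oracle calls, and at most $T$ times that bound projections.

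For $t<T$, put $j=\lceil(T-t)/2\rceil$. The recursion gives $\ell_t=N^{1+M+\dots+M^{j-1}}\le N^{2M^{j-1}}$. Each $j\in\{1,\dots,r\}$ occurs at most twice, so $\prod_t\ell_t\le N^{8M^{r-1}}$. ∎

**The proof of Theorem 1.** By Lemma 3, a run from the empty history with threshold $v$ has one of two outcomes. Either it returns the maximizer and $V_0^+\ge v-\varepsilon/2$, or it returns the minimizer and stores a move $z_1$ with $V_1^-(z_1)\le v+\varepsilon/2$.

Let $f_0=f(z_1^0,\dots,z_T^0)$. Every finite value of $V_t^\pm$ lies in $[f_0-2,f_0+2]$. If the maximizer is returned at $v=f_0+3$, then $V_0^+=+\infty$, and we output $(+\infty,z_1^0)$. If the minimizer is returned at $v=f_0-3$, then the stored move has $V_1^-(z_1)=-\infty$, and we output $(-\infty,z_1)$.

Otherwise, $\mathcal O(\log(2/\varepsilon))$ bisection steps give thresholds $v'<v''\le v'+\varepsilon/2$ such that the maximizer is returned at $v'$ and the minimizer at $v''$. Then $v''$ and the move stored at $v''$ form an $\varepsilon$-global solution.

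For integers $1\le u\le w$, we have $\log\binom{u+w}{u}\le u\log(e(1+w/u))\le3\Lambda(u,w)$. Since $M\le145T^2\varepsilon^{-2}$,
$$
\log N\le3\Lambda(2p,M)\le435T^2H(p,\varepsilon).
$$
The bound now follows from Lemma 4. The factor $M^T\log(2/\varepsilon)$ is absorbed because $H(p,\varepsilon)\ge\log(1+\varepsilon^{-2})$. Each node needs $\mathcal O(np)$ further operations. ∎

**The proof of Theorem 2.** Regard $z\in\mathcal Z_t$ as a vector in $\mathbb R^n$ that vanishes outside block $t$. Put $\tilde f_t=f_t$ for odd $t$ and $\tilde f_t=-f_t$ for even $t$. Each $\tilde f_t$ is convex.

For each $t$ and each $q\in\mathcal N$, take $M$ projected steps of size $\gamma$ from $z_t^0$, as follows. At $z$, if $\langle a,z-q\rangle>2\gamma$ for some $a\in\mathcal A_0$, use the direction $g=a$. Otherwise record $z$ and use a subgradient of $\tilde f_t$. Let $\mathcal S_t$ be the set of recorded points. It has at most $MN$ elements.

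Every $z'\in\mathcal Z_t$ has a *representative* $z\in\mathcal S_t$, meaning that
$$
|z-z'|_0\le3\gamma\qquad\text{and}\qquad\tilde f_t(z)\le\tilde f_t(z')+\gamma .
$$
Indeed, take $q$ with $|z'-q|_0\le\gamma$. All points recorded for $q$ satisfy the first inequality. If none satisfied the second, every step for $q$ would have $\langle g_t,z-z'\rangle>\gamma$, contrary to (7).

Consider the finite game with moves in $\mathcal S_t$ and constraints $R_i\le\varepsilon/2$. Backward induction over at most $(MN)^T$ plays gives its value $\hat v$ and an optimal first move $\hat z_1$.

Either player can use its optimal strategy for this game in (P), by replacing each move of the opponent with a representative. The residuals of the real and the simulated play differ by at most $3\gamma T=\varepsilon/2$. So feasible moves of the opponent become admissible moves of the finite game, and the player's own moves have real residuals at most $\varepsilon$. For this player, the real payoff is at most $T\gamma\le\varepsilon$ worse than the simulated one. This gives both inequalities of Definition 1. ∎

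**The proof of Theorem 3.** For $u\in\mathcal Z_1$, let $E(u)=\inf_{z_1\in\mathcal Z_1}\{V_1(z_1)+\frac L2\|z_1-u\|^2\}$. The function $(f+\frac L2\|z_1-u\|^2)/(1+2L)$ satisfies Assumption 1. Start from $u_0=z_1^0$. Given $u_j$, apply Theorem 1 and Lemma 1 with a small constant multiple of $\varepsilon$. This gives $v_j$ and $u_{j+1}$ with
$$
|v_j-E(u_j)|\le\varepsilon/8,\qquad V_1(u_{j+1})\le E(u_j)+\varepsilon/8 .
$$
Stop at the first $j\ge1$ with $v_j\ge v_{j-1}-\varepsilon/2$. Since $\min f\le E\le\max f$, this takes $\mathcal O(1/\varepsilon)$ rounds. Then
$$
V_1(u_j)\le v_{j-1}+\varepsilon/4\le v_j+3\varepsilon/4\le E(u_j)+\varepsilon,
$$
so we may take $\hat z_1=u_j$. The cost is as stated because $H(p,\varepsilon/C)\le C^2H(p,\varepsilon)$ for $C\ge1$. ∎

### 5.2 The Proofs of Lemmas and Theorems in Section 3

**The proof of Lemma 5.** We first bound the last term of (6). Write $(\xi_{r,i},\zeta_i)=\sum_\sigma\pi_\sigma(\sigma,d_\sigma)$ with probability weights $\pi_\sigma$. Let $\pi^*=\pi_{\sigma^*}$ be the largest weight. By (5),
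$$
\max_\sigma\langle d_\sigma,\zeta_i\rangle\le1-\theta(1-\pi^*),\qquad\|\xi_{r,i}\|_{\rm av}\ge\frac{\langle\sigma^*,\xi_{r,i}\rangle}{\lambda}\ge1-2(1-\pi^*).
$$
Combining these and averaging over $i$, we get
$$
\omega(1-\chi(\zeta))\ge\delta(1-\|\xi_r\|_{\rm av}). \tag{9}
$$

At move $2j$, let the maximizer choose $\tau$ with $\|\xi_{j,\tau}\|_{\rm av}\le\|\xi_j\|_{\rm av}$ and play $\eta_j=e_\tau$. Then $\psi(\eta_j)=1$. Keeping only the index $\tau$ in $L_j$, we obtain for every reply
$$
\psi(\eta_j)-\langle\eta_j,u_j\rangle+L_j\ge\delta\|\xi_{j,\tau}-\xi_{j+1}\|_{\rm av}\ge\delta\big(\|\xi_{j+1}\|_{\rm av}-\|\xi_j\|_{\rm av}\big).
$$
Summing over $j$ and adding (9) proves the first claim.

Now let $\xi_1$ be a sign vector. Given $\eta_j$, let the minimizer choose $\tau$ attaining $\psi(\eta_j)$ and play $u_j=e_\tau$ and $\xi_{j+1}=\xi_{j,\tau}$. Then $\psi(\eta_j)=\langle\eta_j,u_j\rangle$. In $L_j$, the term with index $\tau$ is $0$, and by (4) every other term is at most $2\delta-2\delta=0$. Finally $\xi_r$ is a sign vector, and the choice $\zeta_i=d_{\xi_{r,i}}$ gives $\chi(\zeta)=1$. So $F=\varphi(\xi_1/\sqrt{\nu_1})$ against every opponent. ∎

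**The proof of Lemma 6.** In the maximum norm, $\psi$ is $3$-Lipschitz and $\chi$ is $2$-Lipschitz. We replace three kinds of terms in (6).

*The term $\psi(\eta_j)$, for $j<r$.* At move $2j+1$, the minimizer also chooses $(\eta'_j,\bar\psi_j,s_j)$ in the polytope
$$
\eta_j'\in\mathcal U,\qquad\psi(\eta'_j)\le\bar\psi_j\le1,\qquad0\le s_j\le1 .
$$
This choice is subject to the $16$ coupled constraints $\|\eta_j'-\eta_j\|_\infty\le s_j$. We replace $\psi(\eta_j)$ by $\bar\psi_j+3s_j$. By the Lipschitz bound, its minimum is $\psi(\eta_j)$, attained with $\eta_j'=\eta_j$ and $s_j=0$.

*The term $-\omega\chi(\zeta)$.* At move $2r$, the maximizer chooses $(\zeta',\bar\chi,s_r)$ in the polytope
$$
\zeta'\in(\operatorname{conv}\{d_\sigma\})^G,\qquad\chi(\zeta')\le\bar\chi\le1,\qquad0\le s_r\le\lceil\sqrt G\rceil .
$$
This choice is subject to the $2GD$ coupled constraints $\|\zeta'-\zeta\|_\infty\le s_r$. We replace the term by $-\omega(\bar\chi+2s_r)$, whose maximum is $-\omega\chi(\zeta)$.

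*The term $L_j$, for $j<r$.* At move $2r$, the maximizer also chooses a probability vector $\pi_j\in\mathbb R^k$, vectors $w_{j,\tau}\in\mathbb R^{\nu_{j+1}}$ with $\|w_{j,\tau}\|_\infty\le\pi_{j,\tau}$, and $\bar e_j=\sum_\tau\pi_{j,\tau}e_\tau$. We replace $L_j$ by
$$
\frac{\delta}{\nu_{j+1}}\sum_\tau\langle w_{j,\tau},\xi_{j,\tau}-\xi_{j+1}\rangle+\langle\bar e_j,u_j\rangle-1. \tag{10}
$$
Maximizing first over $w_j$ and then over $\pi_j$ gives $L_j$.

Each new group of variables occurs in one term and in no later constraint. So the value after the first move is unchanged. Apart from $\varphi$, the payoff is now affine in each player's variables.

It remains to normalize. Divide $\xi_j$ by $\lceil\sqrt{\nu_j}\rceil$, divide $w_j$ by $\lceil\sqrt{\nu_{j+1}}\rceil$, and divide $\zeta$, $\zeta'$ and $s_r$ by $\lceil\sqrt G\rceil$. In the new variables the following hold.

- There are $\mathcal O(1)$ groups of variables, and each lies in a unit ball.
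- The bilinear forms in (10) that pair $w_j$ with $\xi_j$ and with $\xi_{j+1}$ each have operator norm at most $4\delta\sqrt k=1$.
- The coefficient of $s_r$ has absolute value $2\omega\lceil\sqrt G\rceil\le4$, by (5).
- Every other linear or bilinear term has norm at most $3$. The term $\varphi$ has a $4$-Lipschitz gradient of norm at most $2$.
- Each coupled constraint is homogeneous and has three coefficients $\pm1$. Copying $\eta_j$ or $\zeta$ and taking the largest slack satisfies it with margin $1$.

So there is an integer $K_1\ge2$, depending only on $T$, that bounds the radius of the product set, the norm of the gradient, and the Lipschitz constant of the gradient. Divide all variables by $K_1$, the constraint rows by $2$, and the payoff by $K=K_1^3$. Then Assumption 1 holds, $\nabla f$ is $1$-Lipschitz, and the margin is $1/(2K_1)\ge1/K$. ∎

**The proof of Lemma 7.** Let $p'=\lfloor p/8\rfloor\ge1$. Since $16(r-1)\le p/2$, it suffices to have $GD\le2p'$.

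If $p'\ge k$, take $G=k$, $\lambda=1+\lfloor\log_2(p'/k)\rfloor$ and $D=2^\lambda$, and let the $d_\sigma$ be the standard basis vectors. Then $GD\le2p'$, $\theta=1$ and $\omega\sqrt G=1/2$. Also $\lambda\ge\frac12\log_2(1+p'/k)$.

If $p'<k$, take $G=p'$, $\lambda=1+\lfloor\log_{16}(k/p')\rfloor$ and $D=2$, and let the $d_\sigma$ be the circle code of size $2^\lambda$. Then $GD=2p'$, $\theta=2\cdot4^{-\lambda}$ and $\omega^2G=16^{\lambda-1}p'/k\le1$. Also $\lambda\ge\frac15\log_2(1+k/p')$.

In both cases $G\lambda\ge\frac15\Lambda(p',k)$. ∎

**The proof of Theorem 4.** Let $\rho=1/K$ and $C=(1+2K)^T$. By Lemma 1, each of the first two tasks gives an estimate of $V_0$ within $2C\varepsilon$. Let $b$ be the largest integer with $\delta=1/(4b^2)\ge17KC\varepsilon$. For small $\varepsilon_0$, we have $b\ge2$ and $k=\Omega(\varepsilon^{-2})$. With the parameters of Lemma 7, the monotonicity and homogeneity of $\Lambda$ give
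$$
\nu_1=k^{r-1}G\lambda=\Omega\big(\varepsilon^{-2(r-1)}H(p,\varepsilon)\big). \tag{11}
$$

Take $\mathcal X=[-1,1]^{\nu_1}$ and write $\bar\xi=\xi_1/\sqrt{\nu_1}$, so that $\|\xi_1\|_{\rm av}\le\|\bar\xi\|\le1$. Let $\mathcal B$ be the ball of radius $1/2$ about the origin. Draw $\xi^*$ uniformly from $\{\pm1/\sqrt{\nu_1}\}^{\nu_1}$, and define
$$
\varphi_0(\bar\xi)=\tfrac12\operatorname{dist}^2(\bar\xi,\mathcal B),\qquad\varphi_*(\bar\xi)=\tfrac12\operatorname{dist}^2\big(\bar\xi,\operatorname{conv}(\mathcal B\cup\{\xi^*\})\big).
$$
Both are admissible choices of $\varphi$. Let $\mathcal C=\{\bar\xi:\langle\bar\xi,\xi^*\rangle>\|\bar\xi\|/2\}$.

Outside $\mathcal C$, the two functions have the same values and gradients. This is clear on $\mathcal B$. If $\|\bar\xi\|>1/2$ and $\bar\xi\notin\mathcal C$, then $\xi'=\bar\xi/(2\|\bar\xi\|)$ satisfies $\langle\bar\xi-\xi',\xi^*-\xi'\rangle\le0$. Hence $\xi'$ is the projection of $\bar\xi$ onto both sets.

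By Lemma 5, the instance with $\varphi_*$ has $V_0=0$. For the instance with $\varphi_0$, distinguish the cases $\|\bar\xi\|\ge3/4$ and $\|\bar\xi\|<3/4$. Every first move then satisfies
$$
KV_1(z_1)\ge\varphi_0(\bar\xi)+\delta(1-\|\bar\xi\|)\ge\min\{1/32,\delta/4\}=\delta/4>4KC\varepsilon. \tag{12}
$$
The same bound holds for the instance with $\varphi_*$ whenever $\bar\xi\notin\mathcal C$.

Suppose that the algorithm makes at most $J$ calls. Run it on both instances with the same random seed. The run with $\varphi_0$ is independent of $\xi^*$. By Hoeffding's inequality, a fixed $\bar\xi$ lies in $\mathcal C$ with probability at most $e^{-\nu_1/8}$. So with probability at least $1-(J+1)e^{-\nu_1/8}$, no query and no output move of that run has $\bar\xi\in\mathcal C$. On this event the two runs coincide.

For the first two tasks, both runs succeed with probability at least $1/3$, and by (12) they then give different estimates. For the third task, the run with $\varphi_*$ succeeds with probability at least $2/3$, and by (12) its output then lies in $\mathcal C$. In every case $(J+1)e^{-\nu_1/8}\ge1/3$.

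For small $\varepsilon_0$, (11) makes $\nu_1$ large enough that $J\ge e^{\nu_1/16}$. This proves the theorem. ∎

**The proof of Theorem 5.** Let $\rho=1/K$, and let $b$ be the largest integer with $\delta c_1/(3BK)>2\varepsilon$. For small $\varepsilon_0$, we have $b\ge2$ and $k\ge c_2\varepsilon^{-2}$, where $c_2>0$ does not depend on $\varepsilon$.

Take a formula as in Assumption 3 with $m\ge k^r$ variables. Repeat literals if necessary so that every clause has three. Set $G=k$, $\lambda=\lceil m/k^r\rceil$ and $D=2^\lambda$, and let the $d_\sigma$ be the standard basis vectors. Then (5) holds and $m\le\nu_1\le2m$.

Identify the variables with the first $m$ coordinates of $\xi_1$. A literal has value $[\xi_1]_i$ or $-[\xi_1]_i$, according to its sign. Let $\mathcal X$ consist of the points of $[-1,1]^{\nu_1}$ at which the three literal values of each clause sum to at least $-1$. It contains $0$. Take $\varphi=0$.

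If the formula is satisfiable, then $\mathcal X$ contains a sign vector, and $V_0=0$ by Lemmas 5 and 6.

Suppose instead that every assignment violates at least $c_1m$ clauses. Round any $\xi_1\in\mathcal X$ by its signs. In a violated clause all three literal values are nonpositive, so one of them has absolute value at most $1/3$. Hence at least $c_1m/B$ coordinates have absolute value at most $1/3$, and
$$
1-\|\xi_1\|_{\rm av}\ge\frac23\cdot\frac{c_1m}{B\nu_1}\ge\frac{c_1}{3B}.
$$
Lemmas 5 and 6 give $V_0\ge\delta c_1/(3BK)>2\varepsilon$. An estimate of $V_0$ within $\varepsilon$ therefore distinguishes the two cases.

The instance is bilinear and has rational data. Convex weights describe the convex hulls, and $G$ auxiliary variables describe the epigraph of $\chi$. So its size and its construction time are at most $(m2^\lambda)^{C_1}$, with $C_1$ independent of $\varepsilon$.

Choose $c>0$ with $C_1c\,c_2^{-r}<c_0$, and decrease $\varepsilon_0$ so that $c\varepsilon_0^{-2r}\ge1$. For fixed $\varepsilon$, an algorithm with running time $C_\varepsilon S^{c\varepsilon^{-2r}}$ would decide the gap problem in time
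$$
\operatorname{poly}(m)\,2^{C_1c\,\varepsilon^{-2r}m/k^r}\le\operatorname{poly}(m)\,2^{C_1c\,c_2^{-r}m}.
$$
This is at most $2^{c_0m}$ for large $m$, contrary to Assumption 3. ∎

## References

[1] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

[2] M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

[3] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[4] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.* 99, 2004.

[5] G. Brown, M. Carlyle, J. Salmerón, K. Wood. Defending critical infrastructure. *Interfaces* 36, 2006.

[6] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[7] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

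[8] J. E. Falk. A linear max-min problem. *Math. Program.* 5, 1973.

[9] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. arXiv:2110.05192.

[10] X. Hu, K.-C. Toh, S. Wang, N. Xiao. A minimization approach for minimax optimization with coupled constraints. arXiv:2408.17213.

[11] R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Program.* 32, 1985.

[12] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20, 1980.

[13] Z. Lu, S. Mei. A first-order augmented Lagrangian method for constrained minimax optimization. arXiv:2301.02060.

[14] C. Maheshwari, C. Pimpalkhare, D. Chatterjee. EXOTIC: An exact, optimistic, tree-based algorithm for min-max optimization. arXiv:2508.12479.

[15] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

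[16] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[19] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[20] B. T. Polyak. A general method for solving extremal problems. *Soviet Math. Dokl.* 8, 1967.

[21] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40, 1984.

[22] N. Sugishita, M. Carvalho. Decision problems in multilevel linear programming. arXiv:2605.04929.

[23] I. Tsaknakis, M. Hong, S. Zhang. Minimax problems with coupled linear constraints: Computational complexity and duality. *SIAM J. Optim.* 33, 2023. arXiv:2110.11210.

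[24] H. Zhang, Z. Xu, Y.-H. Dai. Iterative minimax games with coupled linear constraints. arXiv:2212.04672.

[25] H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. ALDER: A single-loop augmented-Lagrangian damped extragradient method for nonconvex-concave minimax problems with nonlinear coupled constraints. arXiv:2611.00691.

[26] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 2002.

[27] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
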